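# Exact operator norm errors of lagged covariance estimators from overlapping stacks of Gaussian processes: a phase transition in the degree of reuse

Claude

*Autonomous unpublished manuscript*

**Abstract:** From $M$ observations of a time series one can form stacks of $m$ consecutive values, starting a new stack every $p$ steps. We study the empirical covariance operators of these stacks as $m/p\to\infty$, for centered stationary Gaussian processes in a separable Hilbert space whose autocovariances are summable in nuclear norm. If $m(p+\log m)/M\to0$, we determine the operator norm error to first order, constant included, for all lags $h=o(m/p)$. If this ratio has a positive finite limit, we do the same for the largest eigenvalue of the lag-0 error. The constant solves a variational problem for Wiener–Hopf operators and changes its nature at $p\asymp\log m$. As a consequence, for real Gaussian block Hankel matrices with $d$ blocks of $m\to\infty$ rows and proportional dimensions, the largest singular value stays at the Marchenko–Pastur edge if and only if $d/\log m\to\infty$.

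**MSC2020 subject classifications:** 60B20, 60F10, 62M10, 62R10.

**Keywords and phrases:** Block Hankel matrix, functional time series, lag-$h$-covariance operator, large deviations, operator norm.

## 1. Introduction

Many procedures for functional time series begin by stacking consecutive observations and estimating the covariance operator of the stack, see [2, 4]. Kühnert [10] set up a general framework for this step. In it, the stack length $m$ may grow with the sample size, and the distance $p$ between the starting points of successive stacks, the *degree of reuse*, is free. A small $p$ produces more stacks, but these overlap more. We ask how much accuracy the additional stacks provide, and when they can be counted as independent observations.

**Related work** The results in [10] concern the Hilbert–Schmidt norm. For independent Gaussian observations, the order of the operator norm error was found by Koltchinskii & Lounici [9], and exact constants are studied in [6, 8, 15]. For scalar time series, Xiao & Wu [16] obtained rates for Toeplitz estimators. Sen & Virág [14] showed that the largest eigenvalue of a random Toeplitz matrix is governed by a constant $K=0.8288\ldots$ attached to the sine kernel.

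Stacks of $d$-dimensional white noise form a block Hankel matrix with, say, $n$ columns. For complex Gaussian entries, Loubaton [11] proved that there are no outliers from the Marchenko–Pastur law if $m=O(n^a)$ with $a<2/3$. The general inequality of Bandeira, Boedihardjo & van Handel [3] excludes upper outliers once $d\gg\log^3n$. These works identify neither the threshold nor the behaviour at it.

**Contributions** For centered Gaussian processes with nuclear-summable autocovariances, $m/p\to\infty$ and $m(p+\log m)=O(M)$, Theorem 4.1 gives one limit formula for all degrees of reuse. It has the following consequences.

- If $m(p+\log m)/M\to0$, a given $p$ is as accurate to first order as $p=1$ exactly when $p=o(\log m)$. The constant is then that of Sen & Virág, multiplied by $\sqrt2$ and by the peak of the spectrum.
- In the same regime, the error is given by the Marchenko–Pastur equation, which ignores the overlap, exactly when $p/\log m\to\infty$.
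- For $d$-dimensional white noise and $n$ stacks with $md/n\to\gamma\in(0,\infty)$ and $\log m/(pd)\to\kappa<\infty$, the largest empirical eigenvalue converges. The limit exceeds $(1+\sqrt\gamma)^2$ for every $\kappa>0$, and it equals $(1+\sqrt\gamma)^2(1+\sqrt\gamma\,\kappa+o(\kappa))$ as $\kappa\downarrow0$.

As in [14], the proof localizes the problem to narrow frequency bands. Here each band carries a large random matrix, and we need the exact exponential probability that it has an outlier. To find it, we adapt the tilting method of Guionnet & Husson [7] and, as in [5], sort by the profile of the top eigenvector. Gaussian integrals replace their spherical integrals, so that no estimate depends on the dimension of the space.

**Structure** Section 2 gives two examples and Section 3 the definitions. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A, and the moment bounds they use are in Appendix B.

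## 2. Motivational examples

**Example 2.1** (Choosing the degree of reuse). Yule–Walker methods invert a regularized covariance operator of long stacks, and the stability of this step depends on the operator norm error. One would like to process few stacks without losing accuracy. By Corollary 4.1, the stacks can be thinned by a factor $o(\log m)$ without first-order loss, and by no larger factor.

**Example 2.2** (Spurious principal components). Suppose that $d$ sensors record independent Gaussian white noise and that $m$ lags are stacked. A natural rule reports a signal if the largest eigenvalue exceeds the Marchenko–Pastur edge by a small fixed margin. By Corollary 4.2, if $d=O(\log m)$ and the margin is small enough, the rule reports a false signal with probability tending to one.

## 3. Definitions and basics

### 3.1. General notation

For operators, $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal N}$ are the operator, Hilbert–Schmidt and nuclear norms. We write $\mathbb I$ for the identity, $|A|=(A^*A)^{1/2}$, and $\lambda_1(A)$ for the top of the spectrum of a self-adjoint $A$. Rank-one operators are written $yx^*$, and $\otimes$ is the Kronecker product. For a scalar random variable, $\|\cdot\|_q$ is its $L^q$-norm. Fourier transforms are $\hat u(k)=\int u(\xi)e^{-2\pi ik\xi}d\xi$. Constants $C$ may change from line to line.

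For $\delta\in\mathbb R$ and $1+\delta y>0$, put
$$\psi_\delta(y)=\delta^{-2}\big(\delta y-\log(1+\delta y)\big),\qquad \psi_0(y)=y^2/2 .$$
The convex functions $\psi_\delta$ and $\psi_{-\delta}$ are conjugate:
$$\psi_\delta(w)+\psi_{-\delta}(\rho)\ge w\rho,\quad\text{with equality if } w=\rho/(1-\delta\rho). \tag{3.1}$$

### 3.2. Lagged covariance operators

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary process with finite second moments in a real separable Hilbert space $\mathcal U$, and let $C_h=\mathbb E X_hX_0^*$. The sample $X_1,\dots,X_M$ contains the stacks
$$\mathscr X_j=(X_{jp+1},\dots,X_{jp+m})\in\mathcal U^m,\qquad 0\le j<n:=\lfloor (M-m)/p\rfloor+1 .$$
For $0\le h<n$, the lag-$h$-covariance operator and its estimator from [10] are
$$\mathscr C_h=\mathbb E\,\mathscr X_h\mathscr X_0^*,\qquad \hat{\mathscr C}_h=\frac1{n-h}\sum_{j=0}^{n-h-1}\mathscr X_{j+h}\mathscr X_j^* .$$
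Negative lags are obtained by taking adjoints.

### 3.3. Wiener–Hopf operators

Let $e_\xi(r)=e^{2\pi i\xi r}\in L^2[0,1]$. For bounded $u$ on $\mathbb R$, put $T_u=\int u(\xi)e_\xi e_\xi^*\,d\xi$. Then $T_1=\mathbb I$ and $\|T_u\|\le\|u\|_\infty$.

Let $\mathcal P$ be the set of functions $u\ge0$ with $\int u>0$ that are continuous on a compact interval and vanish outside it. For $u\in\mathcal P$, the function $\tilde u(\xi)=e_\xi^*T_ue_\xi$ is the convolution of $u$ with $(\sin \pi\xi/\pi\xi)^2$, and
$$\operatorname{tr}T_u^2=\int u\tilde u=\int(1-|k|)^+|\hat u(k)|^2dk,\qquad \int f(\tilde u)\le\operatorname{tr}f(T_u)\le\int f(u) \tag{3.2}$$
for convex $f\ge0$ with $f(0)=0$. The latter are the Berezin–Lieb inequalities, and both follow from Jensen's inequality. The constant of [14] is
$$K=\sup_{u\in\mathcal P}\frac{\|T_u\|}{\|u\|_{L^2}}=\sup_{\|f\|_{L^2[0,1]}=1}\|\hat f\|_{L^4}^2=0.8288\ldots$$

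## 4. Main results

### 4.1. General assumptions

**Assumption 4.1.** $(X_t)$ is centered, stationary, Gaussian and not zero, and $\sum_h\|C_h\|_{\mathcal N}<\infty$.

The spectral density $F(\theta)=\sum_hC_he^{-ih\theta}$ is then continuous in nuclear norm. Put $\bar\sigma=\max_\theta\|F(\theta)\|$, and define a measure $\nu$ on $(0,\bar\sigma]$ by
$$\nu(B)=\frac1{2\pi}\int_{-\pi}^{\pi}\#\{\text{eigenvalues of }F(\theta)\text{ in }B\}\,d\theta .$$
It may be infinite, but $\int\sigma\,d\nu=\mathbb E\|X_0\|^2$.

Limits are taken along a sequence of triples $(M,m,p)$.

**Assumption 4.2.** We have $m/p\to\infty$, and $s=s_M$ is a sequence with
$$\frac ps\to\alpha,\qquad \frac{\log m}{s}\to\kappa,\qquad \sqrt{\frac{ms}{M}}\to\delta,$$
where $\alpha,\kappa,\delta\in[0,\infty)$ and $\alpha+\kappa>0$.

With $s=p+\log m$, this covers, up to subsequences, all cases with $m/p\to\infty$ and $m(p+\log m)=O(M)$. Note that $s\to\infty$ and $n\sim M/p$.

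### 4.2. Preliminaries

Let $\mu=\alpha\nu$. For $0\le w<x/\bar\sigma$, put $\rho_x(w)=\int\sigma(x-\sigma w)^{-1}d\mu(\sigma)$, and let
$$x_+=\inf\{x>0:\ (1+\delta w)\rho_x(w)<w\text{ for some }w\in[0,x/\bar\sigma)\}. \tag{4.1}$$
For $x>x_+$, let $w_x\geq0$ be the smallest solution of $(1+\delta w)\rho_x(w)=w$. This is a centered form of the Marchenko–Pastur equation. Put
$$b_x(\sigma)=\frac{\sigma(1+\delta w_x)}{x-\sigma w_x},\qquad B_j(x)=\int b_x^j\,d\mu .$$
The function $(1+\delta w)\rho_x(w)$ is convex in $w$, so its derivative at $w_x$ is less than one. Equivalently, $B_2(x)<1$.

**Definition 4.1.** Call $u\in\mathcal P$ *admissible* if $b_x(\bar\sigma)\|T_u\|<1$. For such $u$, let
$$G_x(u)=\int\psi_\delta(u(\xi))\,d\xi-\int\operatorname{tr}\psi_{-1}\big(b_x(\sigma)T_u\big)\,d\mu(\sigma).$$
Define
$$I(x)=\inf_{u\in\mathcal P}\ \sup_{t>0:\ tu\text{ admissible}}G_x(tu),\qquad \mathcal E(\alpha,\kappa,\delta)=\inf\{x>x_+: I(x)>\kappa\}. \tag{4.2}$$

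The function $t\mapsto G_x(tu)$ is unimodal, because
$$\frac1t\frac{d}{dt}G_x(tu)=\int\frac{u^2}{1+\delta tu}\,d\xi-\int\operatorname{tr}\frac{b_x^2T_u^2}{\mathbb I-tb_xT_u}\,d\mu \tag{4.3}$$
is nonincreasing in $t$.

**Lemma 4.1.** *(a) $0<I(x)<\infty$ for $x>x_+$, and $I(x)\to0$ as $x\downarrow x_+$. Hence $\mathcal E=x_+$ if and only if $\kappa=0$.*

*(b) If $b_x(\bar\sigma)$ stays bounded as $x\downarrow x_+$, then $B_2(x)\to1$ and*
$$I(x)\sim\frac{(1-B_2(x))^2}{4(\delta+B_3(x))^2}.$$

### 4.3. Estimation of lag-$h$-covariance operators

**Theorem 4.1.** *Let Assumptions 4.1–4.2 hold. Then $\mathcal E(\alpha,\kappa,\delta)$ is finite, and*
$$\sqrt{\frac M{ms}}\ \lambda_1(\hat{\mathscr C}_0-\mathscr C_0)\overset{\mathbb P}{\longrightarrow}\mathcal E(\alpha,\kappa,\delta). \tag{4.4}$$
*If $\delta=0$, then for all lags $h=h_M$ with $|h|p/m\to0$,*
$$\sqrt{\frac M{ms}}\ \|\hat{\mathscr C}_h-\mathscr C_h\|\overset{\mathbb P}{\longrightarrow}\mathcal E(\alpha,\kappa,0). \tag{4.5}$$

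**Remarks 4.1.** (a) The formula can be read as follows. There are about $m/p=e^{(\kappa+o(1))s}$ frequency bands. A band produces an eigenvalue near $x$ with probability about $e^{-sI(x)}$. The limit is the largest $x$ that some band can be expected to reach.

(b) For $p=1$ and $\delta=0$, the squared error in (4.5) has order $m\log m/M$. This exceeds the Hilbert–Schmidt rate $m/M$ in [10, Theorem 4.1]. There is no conflict, since Assumption 4.7(a) of [10] fails for our processes: its terms with $j=0$ tend to $(\mathbb E\|X_0\|^2)^2$ as $|i|\to\infty$.

### 4.4. The degree of reuse

**Corollary 4.1.** *Let Assumption 4.1 hold. Suppose that $m/p\to\infty$, $m(p+\log m)/M\to0$, $|h|p/m\to0$ and $p/\log m\to a\in[0,\infty]$. Then each of the following quantities has a limit in probability in $(0,\infty]$.*

*(a) The limit of $\sqrt{M/(m\log m)}\,\|\hat{\mathscr C}_h-\mathscr C_h\|$ is $\sqrt2K\bar\sigma$ if $a=0$, and it is strictly larger otherwise.*

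*(b) Let $x_*$ be the value of (4.1) for $\mu=\nu$ and $\delta=0$. The limit of $\sqrt{n/m}\,\|\hat{\mathscr C}_h-\mathscr C_h\|$ is $x_*$ if $a=\infty$, and it is strictly larger otherwise.*

### 4.5. The first principal component of white noise

**Corollary 4.2.** *Let the $X_t$ be independent standard Gaussian vectors in $\mathbb R^d$, where $d$ may depend on $M$. Suppose that $m/p\to\infty$, $md/n\to\gamma\in(0,\infty)$ and $\log m/(pd)\to\kappa\in[0,\infty]$. Then $\lambda_1(\hat{\mathscr C}_0)\to\Lambda_\gamma(\kappa)$ in probability, where $\Lambda_\gamma(\infty)=\infty$ and otherwise*
$$\Lambda_\gamma(\kappa)=1+\sqrt\gamma\,\mathcal E(1,\kappa,\sqrt\gamma),$$
*with $\nu$ the unit mass at $1$. Moreover, $\Lambda_\gamma(0)=(1+\sqrt\gamma)^2<\Lambda_\gamma(\kappa)$ for every $\kappa>0$, and*
$$\Lambda_\gamma(\kappa)=(1+\sqrt\gamma)^2\big(1+\sqrt\gamma\,\kappa+o(\kappa)\big)\qquad\text{as }\kappa\downarrow0 .$$

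The case $p=1$ is the real version of the block Hankel model of [11].

## 5. Conclusions

**Summary** Under our assumptions, the effect of overlap on the operator norm error is decided at $p\asymp\log m$. Well above this scale, each additional stack counts fully. Well below it, additional stacks give no first-order gain. Formula (4.2) covers both regimes and the transition between them.

**Outlook** We have not treated non-Gaussian processes, cross-covariance operators, the lower end of the spectrum for $\delta>0$, or the fluctuations around the limit.

## Appendix A: Proofs

### A.1. The variational problem

*Proof of Lemma 4.1.* Finiteness follows from $G_x(u)\le\int\psi_\delta(u)$. For positivity, scale $u$ so that $\|T_u\|=r$, with $r$ small and independent of $u$. By (3.2),
$$G_x(u)\ge\tfrac12(1-B_2-Cr)\operatorname{tr}T_u^2\ge\tfrac14(1-B_2)r^2 .$$

As $x\downarrow x_+$, the number $w_x$ increases to some $w_+\le x_+/\bar\sigma$. If equality holds, then $b_x(\bar\sigma)\to\infty$. The admissible part of a fixed ray then shrinks to zero, so $I(x)\to0$. Otherwise $b_x(\bar\sigma)$ is bounded. In this case $B_2\to1$, for if not, the inequality in (4.1) could be solved for some $x<x_+$. It remains to prove the asymptotics in (b). Write $\beta=1-B_2$ and $\vartheta=\delta+\lim_{x\downarrow x_+} B_3>0$.

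*Upper bound.* Take $u(\xi)=\beta\phi(\beta\xi)$ with smooth $\phi\in\mathcal P$. Taylor's formula and (3.2) give, locally uniformly in $t$,
$$\beta^{-2}G_x(tu)\to\frac{t^2}2\int(1+|k|)|\hat\phi|^2-\frac{\vartheta t^3}3\int\phi^3 .$$
By unimodality, the suprema over $t$ converge too. Let $\phi$ approximate the function with Fourier transform $e^{-|k|}$, which is the Benjamin–Ono soliton [1]. For that function both integrals equal $3/2$, and the supremum is $1/(4\vartheta^2)$.

*Lower bound.* For real $f\in H^{1/2}(\mathbb R)$,
$$\int f^3\le\frac3{\sqrt2}\,\|f\|_{L^2}^2\Big(\int|k||\hat f|^2\Big)^{1/2}. \tag{A.1}$$
This follows from a classical Cauchy–Schwarz argument, cf. [13]. If $f_+$ is the positive-frequency part of $f$, then $\int f^3=6\operatorname{Re}\int f_+^2\bar f_+$ and $|\widehat{f_+^2}(k)|^2\le k\int_0^k|\hat f(l)\hat f(k-l)|^2dl$. So $\int_0^\infty|\widehat{f_+^2}|^2k^{-1}dk\le\|f_+\|_{L^2}^4$, and a second use of Cauchy–Schwarz gives (A.1).

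For $u\in\mathcal P$, put $E_0=\operatorname{tr}T_u^2$ and $E_1=E_0-\int\tilde u^2$. By (3.2), $E_1\ge\int|k||\hat{\tilde u}|^2$. Scale $u$ so that $Q:=\beta E_0+E_1=3\beta^2/(2\vartheta^2)$. Then $\|T_u\|^2\le E_0=O(\beta)$, and (A.1) gives
$$\int\tilde u^3\le\tfrac3{\sqrt2}E_0\sqrt{E_1}\le\sqrt{2/3}\;Q^{3/2}/\beta=Q/\vartheta .$$
Expanding $y^3$ around $\tilde u(\xi)$ in the spectral measure of $T_u$ at $e_\xi$, and integrating over $\xi$, gives $\operatorname{tr}T_u^3\le\int\tilde u^3+3\|T_u\|E_1$. Finally, $\psi_\delta(u)\ge u\tilde u-\psi_{-\delta}(\tilde u)$ by (3.1). Hence, uniformly in $u$,
$$G_x(u)\ge\frac Q2-\frac{\vartheta}{3}\int\tilde u^3-o(Q)\ge(1-o(1))\frac{\beta^2}{4\vartheta^2}.\qquad\square$$

We also need a comparison in $\delta$. Let $c\ge1$, and mark the objects belonging to $c\delta$ by a prime. For $x>x_+$, substituting $w/c$ in (4.1) shows that $cx>x_+'$, $w'_{cx}\le w_x/c$ and $b'_{cx}\le b_x/c$. By convexity, $\psi_{c\delta}(u)=c^{-2}\psi_\delta(cu)\ge\psi_\delta(u/c)$. Thus $G'_{cx}(u)\ge G_x(u/c)$ whenever the right side is defined, and
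$$I'(cx)\ge I(x). \tag{A.2}$$

Next fix a band $J=[-W,W]$ with $W\in\mathbb N$. Functions on $J$ are extended by zero. Put
$$\rho_z[w](\xi)=\int\sigma\,e_\xi^*(z-\sigma T_w)^{-1}e_\xi\,d\mu,\qquad \Phi_x(w)=\int_J\psi_\delta(w)+\int\log\det(\mathbb I-\sigma T_w/x)\,d\mu .$$
For complex $z$ with $|z|\ge x>x_+$, the map $w\mapsto(1+\delta w)\rho_z[w]$ preserves the ball of radius $w_x$ in $L^\infty(J)$. Its Lipschitz constant there is at most the derivative of $(1+\delta w)\rho_x(w)$ at $w_x$, which is less than one. So it has a unique fixed point $w_z^J$ in the ball, analytic in $|z|>x_+$ and real for real $z$.

Write $\rho_z^J=\rho_z[w_z^J]$, and omit the subscript when $z=x$. Iterating from zero shows that $0\le w^J\le w_x$. The functions $w^J$ and $\rho^J$ are Lipschitz on $J$ and even.

**Lemma A.1.** *Let $x>x_+$ and $\varepsilon>0$.*

*(a) Let $a\ge0$ be Lipschitz on $J$ and not zero. There is $t>0$ such that $\rho=\rho^J+ta$ and $w=\rho/(1-\delta\rho)$ satisfy $\delta\rho<1$, $\bar\sigma\|T_w\|<x$ and $\Phi_x(w)-\Phi_x(w^J)\ge I(x)-\varepsilon$.*

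*(b) There are a band $J$ and $\dot w\in\mathcal P$ supported in $J$ such that $\bar\sigma\|T_{w^J+t\dot w}\|$ first reaches $x$ at $t=1$, and $\Phi_x(w^J+t\dot w)-\Phi_x(w^J)\le I(x)+\varepsilon$ for $0\le t<1$.*

*Proof.* Put $\tau=1+\delta w^J$ and $K_\sigma(u)=\sigma(x-\sigma T_{w^J})^{-1/2}T_{\tau u}(x-\sigma T_{w^J})^{-1/2}$. Then $\bar\sigma\|T_{w^J+\tau u}\|<x$ if and only if $\|K_{\bar\sigma}(u)\|<1$. In that case,
$$\Phi_x(w^J+\tau u)-\Phi_x(w^J)=\int\psi_\delta(u)-\int\operatorname{tr}\psi_{-1}(K_\sigma(u))\,d\mu, \tag{A.3}$$
because the linear terms $\int w^Ju$ and $\int\tau\rho^Ju$ cancel. The ordered eigenvalues of $K_\sigma(u)$ are at most those of $b_x(\sigma)T_u$. So (A.3) is at least $G_x(u)$ for admissible $u$.

(a) Here $w=w^J+\tau u_t$ with $u_t=t\tau a/(1-\delta t\tau a)$. Since $\tau a$ is Lipschitz, $\int u_t\to\infty$ as $t\uparrow1/(\delta\max\tau a)\in(0,\infty]$. Also $\|T_u\|\ge\max\tilde u\ge c_J\int u$. Hence $r_t:=b_x(\bar\sigma)\|T_{u_t}\|$ first reaches $1$ at some $t_*$ inside this range, and $u_t$ is bounded on $[0,t_*]$.

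By (4.3), (3.2) and $B_2<1$, the derivative of $y\mapsto G_x(yu_t)$ at $y=1$ is positive for small $t$. If it vanishes at some $t<t_*$, then unimodality gives $G_x(u_t)\ge I(x)$. Otherwise it stays positive, and
$$I(x)\le\sup_{1\le y<1/r_t}G_x(yu_t)\le G_x(u_t)+\int\big(\psi_\delta(u_t/r_t)-\psi_\delta(u_t)\big).$$
The last integral tends to zero as $t\uparrow t_*$.

(b) Choose $u$ within $\varepsilon/2$ of the infimum in (4.2), and let $W\to\infty$. Bounded pointwise convergence of $w$ implies strong convergence of $T_w$. So, by induction, each fixed-point iterate converges pointwise to the corresponding scalar iterate. The contraction constant does not depend on $J$, and therefore $w^J\to w_x$ pointwise.

It follows that $K_\sigma(u)\to b_x(\sigma)T_u$ in nuclear norm. Along the ray $tu$, the endpoint $t_J=1/\|K_{\bar\sigma}(u)\|$ thus converges to the endpoint of the admissible range. The second integral in (A.3) is nondecreasing in $t$ and converges at each admissible $t$. The first is continuous in $t$ and does not depend on $J$. Hence $\dot w=t_J\tau u$ works for large $W$. □

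### A.2. The frequency model

In the proof of Theorem 4.1 we reduce to the case where $m=Lp$ with $L\in\mathbb N$, and $\mathcal U$ has a finite dimension depending on $M$. Assume this for now. The blocks $(X_{tp+1},\dots,X_{tp+p})$ have the spectral density
$$\Sigma(\omega)=\Big(\sum_jC_{jp+a-a'}e^{-ij\omega}\Big)_{a,a'=1}^p\ \cong\ \bigoplus_{l=0}^{p-1}F\Big(\frac{\omega+2\pi l}p\Big). \tag{A.4}$$
The unitary equivalence is seen on the vectors $(e^{i\theta a}f)_a$ with $p\theta\equiv\omega$.

Let $N$ be even with $n+2L\le N\le n+2L+1$, and put $\omega_k=2\pi(k+\frac12)/N$ for $k\in\mathbb Z/N\mathbb Z$. Let $g_k$ be circular complex Gaussian vectors with covariances $\Sigma(\omega_k)$, independent except that $g_{-1-k}=\bar g_k$. The vectors $N^{-1/2}\sum_ke^{it\omega_k}g_k$ are the blocks of a real, stationary, antiperiodic process $X^\circ$ with autocovariances $\sum_j(-1)^jC_{h+jNp}$. Put
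$$n_0=N/L,\qquad\delta_M^2=s/n_0,\qquad \xi_k=L\omega_k/2\pi\in\mathbb R/L\mathbb Z,\qquad e_\xi^L=L^{-1/2}(e^{2\pi il\xi/L})_{0\le l<L},$$
and $P_\xi=e^L_\xi(e_\xi^L)^*$. Then $\delta_M\sim\sqrt{ms/M}$ and $\sum_kP_{\xi_k}=n_0\mathbb I$. Define
$$\Delta_J=\frac{\delta_M}s\sum_{\xi_k\in J}P_{\xi_k}\otimes(g_kg_k^*-\mathbb Eg_kg_k^*), \tag{A.5}$$
and write $\Delta$ for the sum over all $k$. Orthogonality of the exponentials gives
$$\sum_{j=0}^{N-1}(\mathscr X_j^\circ\mathscr X_j^{\circ*}-\mathbb E\mathscr X_j^\circ\mathscr X_j^{\circ*})=N\delta_M\Delta . \tag{A.6}$$

For $U\in\mathbb C^L\otimes\mathcal U_{\mathbb C}^p$, put $U(\xi)=((e_\xi^L)^*\otimes\mathbb I)U$, so that $\int_0^L\|U(\xi)\|^2d\xi=\|U\|^2$. A *cell* is a unit interval with integer endpoints. Grid points on the boundary of two cells are assigned to one of them, symmetrically under $\xi\mapsto-\xi$. An event is *negligible* if its probability is $O(e^{-cs})$ for every $c$.

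In the **local model**, $J=[-W,W]$ is fixed, the $\xi_k$ form any grid of spacing $1/n_0$, and all $g_k$ with $\xi_k\in J$ have one covariance $\Sigma=\Sigma(\omega)$, where $\omega$ may depend on $M$. There are two cases:

- In the *complex case*, these $g_k$ are independent.
- In the *real case*, $\Sigma$ is real, the grid is symmetric and avoids $0$, and opposite grid points carry conjugate vectors. Then $\Delta_J$ is real.

If $\delta=0$, we allow $\delta_M$ to be negative. By (A.4) and Riemann sums,
$$\|\Sigma\|\le\bar\sigma,\qquad s^{-1}\operatorname{tr}\Sigma f(\Sigma)\to\int\sigma f(\sigma)\,d\mu\quad\text{for continuous }f. \tag{A.7}$$
Here we use that $p\to\infty$ if $\alpha>0$.

Put $S_\xi=P_\xi\otimes\Sigma$ and $A_w=n_0^{-1}\sum_{\xi_k\in J}w(\xi_k)S_{\xi_k}$. Identify $\mathbb C^L$ with step functions on $[0,1]$. Then $A_w=T\otimes\Sigma$, where $T-T_w\to0$ in nuclear norm. This holds for piecewise continuous $w$, and uniformly for bounded $w$ that are constant between grid points. In particular, if $w\ge0$ and $\bar\sigma\|T_w\|<x$, then
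$$\frac1{n_0}\sum_k\psi_{\delta_M}(w(\xi_k))+\frac1s\log\det(\mathbb I-A_w/x)\to\Phi_x(w). \tag{A.8}$$

### A.3. Outliers in one band

This subsection concerns the local model. Constants may depend on $J$.

**Lemma A.2.** *Let $x_+<x_1<x$, $\eta>0$ and $\check\Delta=\min(\Delta_J,x_1)$, in the sense of functional calculus. Outside a negligible event,*
$$\sup_{\xi\in J}\Big|\frac1s\operatorname{tr}S_\xi(x-\check\Delta)^{-1}-\rho^J_x(\xi)\Big|\le\eta,\qquad \Big|\frac1s\log\det(\mathbb I-\check\Delta/x)-\Phi_x(w^J_x)\Big|\le\eta .$$
*This holds uniformly for $x$ in compact subsets of $(x_1,\infty)$.*

*Proof.* Fix $z$ with large imaginary part. Put $R=(z-\Delta_J)^{-1}$, $y_k=e^L_{\xi_k}\otimes g_k$, $S_k=S_{\xi_k}$ and $\bar w_k=s^{-1}\mathbb Ey_k^*Ry_k$. For deterministic $B$, Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}RB(y_ky_k^*-S_k)=\delta_M\,\mathbb E\big[s^{-1}y_k^*Ry_k\operatorname{tr}RBS_k\big]+O(|\delta_M|\|B\|).$$
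The remainder occurs only in the real case. It comes from differentiating $\bar y_ky_k^T$ and is bounded by $|\delta_M|s^{-1}\|S_k\|\|B\|\,\mathbb E\|R\|^2\|y_k\|^2$.

Since $\|S_k\|_{\mathcal S}=O(\sqrt s)$, (B.2) gives $\operatorname{Var}(\operatorname{tr}RBS_k)\le C\|B\|^2$. Therefore
$$\mathbb E\operatorname{tr}RB(y_ky_k^*-S_k)=\delta_M\bar w_k\,\mathbb E\operatorname{tr}RBS_k+O(|\delta_M|\|B\|). \tag{A.9}$$
With $B=\mathbb I$, this says that $\bar w_k=(1+\delta_M\bar w_k)\,s^{-1}\mathbb E\operatorname{tr}RS_k+o(1)$. Multiplying (A.9) by $\delta_M/s$ and summing over $k$ gives
$$\mathbb E\operatorname{tr}RB\Delta_J=\mathbb E\operatorname{tr}RBA_{\bar w}+O(\|B\|). \tag{A.10}$$
Take $B=S_\xi(z-A_{\bar w})^{-1}$ and use $\Delta_JR=zR-\mathbb I$. By (A.7), we obtain $s^{-1}\mathbb E\operatorname{tr}RS_\xi=\rho_z[\bar w](\xi)+o(1)$ uniformly in $\xi$.

So the step function $\bar w$ solves the fixed-point equation up to $o(1)$. For large $\operatorname{Im}z$ it lies in the unit ball of $L^\infty(J)$, where the fixed-point map is a contraction. Hence $\bar w\to w^J_z$. Using also (A.10) with $B=\mathbb I$ and $\mathbb E\operatorname{tr}\Delta_J=0$, we get
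$$\frac1s\mathbb E\operatorname{tr}S_\xi R\to\rho_z^J(\xi),\qquad \frac1s\mathbb E\operatorname{tr}\Delta_J^2R\to z\int_Jw_z^J\rho_z^J .$$

The left sides are Stieltjes transforms of positive measures of bounded mass, since $\mathbb E\|\Delta_J\|_{\mathcal S}^2=O(s)$. The right sides are analytic in $|z|>x_+$ and real on the real axis. So the measures converge vaguely to measures on $[-x_+,x_+]$. The first family is tight by (B.1), which proves the first claim in the mean.

For the second claim, put $f(\lambda)=\log(1-\min(\lambda,x_1)/x)+\lambda/x$. The function $f(\lambda)/\lambda^2$ is continuous and vanishes at infinity. Thus $s^{-1}\mathbb E\operatorname{tr}f(\Delta_J)$ converges, and the limit has $x$-derivative $x^{-1}\int_Jw_x^J\rho_x^J$. The function $x\mapsto\Phi_x(w_x^J)$ has the same derivative, since $w_x^J$ is a stationary point of $\Phi_x$. Both vanish at infinity, so they coincide.

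It remains to prove concentration. By (B.2) with $q=s$, a function of $\Delta_J$ that is $O(s^{-1/2})$-Lipschitz for $\|\cdot\|_{\mathcal S}$ deviates from its mean by more than $\eta$ only on a negligible event.

- This applies to $s^{-1}\operatorname{tr}S_\xi(x-\check\Delta)^{-1}$, because Lipschitz functions are operator Lipschitz for $\|\cdot\|_{\mathcal S}$.
- It applies to $s^{-1/2}\|\Delta_J\|_{\mathcal S}$, which is bounded in $L^s$.
- Since $|f'(\lambda)|\le C|\lambda|$, the function $s^{-1}\operatorname{tr}f(\cdot)$ is $O(s^{-1/2})$-Lipschitz on balls of radius $C\sqrt s$. So it applies to a Lipschitz extension from a large such ball, and hence to $s^{-1}\operatorname{tr}f(\Delta_J)$.

Finally, $\operatorname{tr}\Delta_J$ is a weighted sum of independent centered exponential variables, and Bernstein's inequality gives $\|\operatorname{tr}\Delta_J\|_s=O(\sqrt s)$. Uniformity in $\xi$ and $x$ follows from equicontinuity and finite nets. □

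**Proposition A.3.** *Let $x>x_+$ and $\varepsilon>0$.*

*(a) For every band $J$,*
$$\limsup s^{-1}\log\mathbb P(\lambda_1(\Delta_J)\ge x+\varepsilon)\le-I(x)$$
*in the complex case. In the real case the same holds with $I(x)/2$.*

*(b) There is a band $J$ such that, in the complex case, whenever $\delta_M>0$ and $\|\Sigma\|\to\bar\sigma$,*
$$\liminf s^{-1}\log\mathbb P(\lambda_1(\Delta_J)\ge x-\varepsilon)\ge-I(x)-\varepsilon .$$

*Proof.* Let $\mathsf N_x$ be the circular Gaussian law with covariance $x^{-1}\mathbb I$, so that $\int e^{U^*AU}d\mathsf N_x=\det(\mathbb I-A/x)^{-1}$ for $A<x$. Write $g_k=\Sigma^{1/2}\zeta_k$ with standard $\zeta_k$. Put
$$v_k=s^{-1/2}\Sigma^{1/2}U(\xi_k),\qquad \rho_U(\xi)=s^{-1}U^*S_\xi U,\qquad \rho_k=\rho_U(\xi_k)=\|v_k\|^2 .$$
With $w_k=w(\xi_k)$,
$$U^*\Delta_JU=\delta_M\sum_k(|\zeta_k^*v_k|^2-\rho_k),\qquad U^*A_wU=\delta_M^2\sum_kw_k\rho_k. \tag{A.11}$$

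**(a)** We may take $\varepsilon$ small. Consider first the complex case. Let $U_0$ be a unit top eigenvector of $\Delta_J$. Its profile $a_0(\xi)=U_0^*S_\xi U_0$ lies in a fixed compact set of nonnegative Lipschitz functions on $J$.

For each $a\ne0$ in this set, choose $t,\rho,w$ as in Lemma A.1(a). For $a=0$, take $t=I(x)/\varepsilon$, $\rho=\rho^J$ and $w=w^J$. In both cases,
$$\varepsilon t+\Phi_x(w)-\Phi_x(w^J)\ge I(x)-\varepsilon. \tag{A.12}$$
For small $\eta>0$, define
$$\mathcal Z=\int\mathbf 1\{\|\rho_U-\rho\|_\infty\le3\eta\}\,e^{U^*\Delta_JU}\,d\mathsf N_x(U).$$

*The mean of $\mathcal Z$.* For $U$ in the domain of integration, (A.11) and the case of equality in (3.1) give
$$\log\mathbb Ee^{U^*\Delta_JU}=\delta_M^2\sum_k\psi_{-\delta_M}(\rho_k)\le U^*A_wU-s\int_J\psi_\delta(w)+C_a\eta s .$$
By (A.8), $\mathbb E\mathcal Z\le\exp(-s[\Phi_x(w)-C_a\eta])$ for large $M$.

*The size of $\mathcal Z$ in the presence of an outlier.* Suppose that $\lambda_1(\Delta_J)\ge x+\varepsilon$, that $\|a_0-a\|_\infty<\eta/t$, and that the bounds of Lemma A.2 hold. Write $U=cU_0+V$ with $V\perp U_0$. Then
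$$U^*\Delta_JU\ge(x+\varepsilon)|c|^2+V^*\check\Delta V .$$
Restrict $c$ to the unit disc centered at $\sqrt{ts}+1$. The integral over $c$ is then at least $xe^{\varepsilon ts}$. The measure $e^{V^*\check\Delta V}d\mathsf N_x(V)$ has mass $(1-x_1/x)\det(\mathbb I-\check\Delta/x)^{-1}$. After normalization it is Gaussian, with covariance $(x-\check\Delta)^{-1}$ restricted to $U_0^\perp$.

Under this Gaussian law, $\rho_U(\xi)$ has mean $ta_0(\xi)+s^{-1}\operatorname{tr}S_\xi(x-\check\Delta)^{-1}+o(1)$. Both $\rho_U(\xi)$ and its derivative in $\xi$ have variance $O(1/s)$. By Sobolev's inequality on $J$, the indicator equals one with probability at least $1/2$. Hence
$$\mathcal Z\ge\exp(s[\varepsilon t-\Phi_x(w^J)-2\eta]).$$

By Markov's inequality and (A.12), the event under consideration has probability at most $e^{-s(I(x)-2\varepsilon)}$, provided $\eta=\eta(a)$ is small. Finitely many of the balls $\|a_0-a\|_\infty<\eta/t$ cover the compact set. Letting $\varepsilon\downarrow0$ proves the claim, as the events increase.

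In the real case, take $U$ and $U_0$ real, restrict $c$ to an interval, and integrate $e^{U^T\Delta_JU/2}$ against the real Gaussian law with covariance $x^{-1}\mathbb I$. All profiles are even, so $A_w$ is real. In (A.11), opposite grid points give equal terms. Each logarithm and each exponent above is therefore halved.

**(b)** Assume $x-4\varepsilon>x_+$. We prove the claim with $4\varepsilon$ in place of $\varepsilon$. Take $J$ and $\dot w$ from Lemma A.1(b), and write $\lambda=\lambda_1(\Delta_J)$. A large constant $r_1$ and then a small constant $\eta$ will be chosen below.

*Tilted laws.* For parameters $(z,w,r)$, define a law $\mathbb Q$ of $(U,\zeta)$ as follows. The vector $U$ is circular Gaussian with covariance $(z-A_w)^{-1}$ and mean $U_1=\sqrt{rs}\,U_{\rm top}$, where $U_{\rm top}$ is a unit top eigenvector of $A_w$. Given $U$, the $\zeta_k$ are independent circular Gaussian vectors with covariances
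$$\mathbb I+\delta_Mw_k\frac{v_kv_k^*}{\rho_k+\eta}.$$
The variance in direction $v_k$ is $1+\delta_M\tilde w_k$, where $\tilde w_k=w_k\rho_k/(\rho_k+\eta)$. By convexity, the law of $\zeta$ under $\mathbb Q$ has relative entropy at most $\delta_M^2\sum_k\psi_{\delta_M}(w_k)=O(s)$ with respect to $\mathbb P$. In particular, negligible events have $\mathbb Q$-probability $o(1)$.

We move the parameters along a compact path with three stages.

1. Keep $r=0$ and $w=w^J_z$, and decrease $z$ from $x_0$ to $x$. Here $x_0$ is so large that the entropy at the start is at most $\eta s$.
2. Keep $r=0$ and $z=x$. Take $w=w^J+t\dot w$, and increase $t$ until $\bar\sigma\|T_w\|=x-\eta$.
3. Keep $z$ and $w$, and increase $r$ from $0$ to $r_1$.

The estimates below are uniform along this path.

*Concentration under $\mathbb Q$.* Realize $\zeta_k$ as $(\mathbb I+\delta_MH_k)\zeta_k^0$, with standard $\zeta_k^0$ and the positive square root of the covariance. The operator $H_k$ has rank at most one, is bounded, and is a $C_\eta$-Lipschitz function of $v_k$ for $\|\cdot\|_{\mathcal S}$.

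Change $U$ to $\tilde U$, keeping $\zeta^0$. Then $\Delta_J$ changes by $n_0^{-1}$ times a sum of $O(n_0)$ independent operators. In $\|\cdot\|_{\mathcal S}$, the $k$-th has mean $O(\|H_k-\tilde H_k\|_{\mathcal S})$ and second moment $O(s\|H_k-\tilde H_k\|_{\mathcal S}^2)$. Since $s/n_0$ is bounded, $\mathbb E_{\mathbb Q}[\lambda\mid U]$ is $O(s^{-1/2})$-Lipschitz in $U$. By the Gaussian Poincaré inequality, its variance is $O(1/s)$.

Given $U$, the gradient estimate in the proof of (B.2) applies to $\zeta^0$. Indeed, the matrix with columns $n_0^{-1/2}y_k$ differs from its untilted version by $O(1)$ in mean square Hilbert–Schmidt norm. So the conditional variance of $\lambda$ is also $O(1/s)$, and $\operatorname{Var}_{\mathbb Q}\lambda=O(1/s)$.

*The end of the path.* Here $\|A_w\|\to x-\eta$, and we take $\eta<\varepsilon$. Let $V$ be the projection of $U$ on the spectral subspace of $A_w$ for $[x-\varepsilon,x)$. For vectors $v,v'$,
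$$\frac{|v^*v'|^2}{\|v\|^2+\eta}\ge\|v'\|^2-\|v-v'\|^2-\eta .$$
Applying this with $v=v_k$ and $v'=s^{-1/2}\Sigma^{1/2}V(\xi_k)$ gives
$$\mathbb E_{\mathbb Q}[V^*\Delta_JV\mid U]\ge(x-\varepsilon)\|V\|^2-(U-V)^*A_w(U-V)-Cs .$$
The middle term has mean at most $\varepsilon^{-1}\operatorname{tr}A_w\le Cs/\varepsilon$, where $C$ does not depend on $\eta$ or $r_1$. Also $\|V\|^2\ge r_1s/2$ with probability tending to one. So we can fix $r_1$, independently of $\eta$, such that $\mathbb E_{\mathbb Q}[\lambda\mid U]\ge x-2\varepsilon$ with probability at least $1/2$. By concentration, $\mathbb E_{\mathbb Q}\lambda>x-3\varepsilon$ at the end of the path.

*Crossing.* Suppose that $\mathbb E_{\mathbb Q}\lambda\ge x-3\varepsilon$ at the start. Then $\mathbb Q(\lambda\ge x-4\varepsilon)\geq1/2$. The entropy inequality gives $\mathbb P(\lambda\ge x-4\varepsilon)\ge\frac14e^{-2\eta s}$, which suffices.

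Otherwise, continuity provides a point of the path with $\mathbb E_{\mathbb Q}\lambda=x-3\varepsilon$. At this point, consider the event
$$E=\big\{|\lambda-(x-3\varepsilon)|\le\varepsilon,\quad s^{-1}\log\det(\mathbb I-\Delta_J/z)\ge\Phi_z(w_z^J)-\eta\big\}.$$
Concentration and Lemma A.2 with $x_1=x-2\varepsilon$ give $\mathbb Q(E)\to1$. Define the measure $d\mathbb M=e^{U^*\Delta_JU}d\mathsf N_z\,d\mathbb P$. Integrating out $U$ gives
$$\mathbb M(E)\le\mathbb P(E)\exp(-s[\Phi_z(w_z^J)-\eta]). \tag{A.13}$$

By (A.11), the conditional mean of $\log(d\mathbb Q/d\mathbb M)$ given $U$ is
$$\log\det(\mathbb I-A_w/z)+\big[2\operatorname{Re}U_1^*(z-A_w)U-U_1^*(z-A_w)U_1\big]+\delta_M^2\sum_k\big[\psi_{\delta_M}(\tilde w_k)+(w_k-\tilde w_k)\rho_k\big].$$
The conditional variance is at most $C\delta_M^2\sum_k(1+\rho_k^2)$, which has mean $O(s)$. The first bracket has mean at most $r_1s(\eta+o(1))$ and variance $O(s)$. Moreover, $\tilde w_k\le w_k$ and $(w_k-\tilde w_k)\rho_k\le\eta w_k$.

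By (A.8), it follows that $\log(d\mathbb Q/d\mathbb M)\le s(\Phi_z(w)+C\eta)$ with $\mathbb Q$-probability tending to one, where $C$ does not depend on $\eta$. Thus $\mathbb M(E)\ge\frac12e^{-s(\Phi_z(w)+C\eta)}$. Compare this with (A.13). Along the whole path, $\Phi_z(w)-\Phi_z(w_z^J)\le I(x)+\varepsilon$. Choosing $\eta$ small completes the proof. □

### A.4. Proofs of the theorem and its corollaries

*Proof of Theorem 4.1.* Write $\mathcal E=\mathcal E(\alpha,\kappa,\delta)$.

**Step 1: reductions.** Extend the sample when necessary, keeping the number of stacks. The lag-0 error for a shorter stack is a compression of that for a longer one. So we may round $m$ up and down to multiples of $p$.

For $h\ge0$, the lag-$h$ error is a block of the lag-0 error for $n-h$ stacks of length $m+hp$. It contains the lag-0 error for stacks of length $m-hp$ as a block. These changes do not affect $\alpha,\kappa,\delta$, so it suffices to treat $h=0$ and $m=Lp$.

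For each $M$, project the process on a finite-dimensional subspace so large that the normalized error changes by at most $1/M$ in mean. Let these subspaces increase to $\mathcal U$. The compressed spectral densities converge uniformly in nuclear norm, so (A.7) remains valid.

By Lemma B.2(a), we may replace $X$ by $X^\circ$. It remains to account for $Y=\sum_{j=n}^{N-1}\mathscr X_j^\circ\mathscr X_j^{\circ*}$, the contribution of the extra stacks in (A.6). We have $Y\ge0$ and $\|\mathbb EY\|=O(L)$, and $L=o(N\delta_M)$. Removing these stacks therefore raises the normalized top eigenvalue by at most $o(1)$.

Conversely, let $U$ be a unit top eigenvector of $\Delta$, chosen as a function of $\Delta$. Shifting $X^\circ$ by $p$ preserves both its law and $\Delta$. So all stacks contribute equally in the mean, and
$$\mathbb E\,U^*YU\le(N-n)(C+\delta_M\mathbb E\|\Delta\|)=O(L).$$
Hence (4.4) is equivalent to $\lambda_1(\Delta)\to\mathcal E$ in probability.

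If $\delta=0$, then (B.3) gives $\mathbb E\|Y-\mathbb EY\|=O(Ls)=o(N\delta_M)$. So (4.5) follows once we also bound $\lambda_1(-\Delta)$ from above by $\mathcal E+o_{\mathbb P}(1)$.

Finally, consider a band consisting of a fixed even number of cells. A diagonal unitary moves its center to $0$. By Lemma B.2(b), we may freeze $\Sigma(\omega_k)$ at the center of the band. This gives the complex local model if the interior of the band avoids $0$ and $L/2$. It gives the real local model if the band is centered at one of these points. Proposition A.3 holds for arbitrary sequences of local models, and hence uniformly over bands.

**Step 2: upper bound.** Let $x>x_+$ with $I(x)>\kappa$, and let $0<\varepsilon<1$. Choose an even $L'=L+\ell$ with $\ell\sim\varepsilon L$. Form $\Delta'$ from the same $g_k$ with $L'$ in place of $L$, and put $c=\sqrt{1+\varepsilon}$. The compression of $\Delta'$ to the first $L$ coordinates is $\sqrt{L/L'}\,\Delta$.

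Put $\chi(\xi)=(\ell L')^{-1/2}\sum_{0\le l<\ell}e^{-2\pi il\xi/L'}$. Then
$$\int_0^{L'}|\chi|^2=1,\qquad |\chi(\xi)|+|\partial_\xi\chi(\xi)|\le\frac{C}{\sqrt\varepsilon\,|\xi|}\quad\text{for }|\xi|\le L'/2 .$$
Let $U$ be a unit vector supported on the first $L$ coordinates. The formula $V_y(\xi)=\chi(\xi-y)U(\xi)$ defines vectors of length $L'$, and
$$U^*\Delta'U=\int_0^{L'}V_y^*\Delta'V_y\,dy,\qquad\int_0^{L'}\|V_y\|^2dy=1 .$$

For each $y$, choose a band $J(y)\supset[y-W,y+W]$ of one of the two types in Step 1. This needs at most $L'$ complex bands of half-length $W+1$ and two real bands of half-length $2W+2$. By (B.1) and the decay of $\chi$, the frequencies outside $J(y)$ contribute at most $CD/(\varepsilon W)$ to the first integral. Therefore
$$\lambda_1(\Delta)\le\sqrt{L'/L}\,\Big(\max_y\lambda_1(\Delta'_{J(y)})+\frac{CD}{\varepsilon W}\Big).$$

The parameter of $\Delta'$ is $c\delta$, and $s^{-1}\log L'\to\kappa$. By (A.2), Proposition A.3(a) and a union bound, the maximum is at most $cx+\varepsilon$ with probability tending to one. Since $\mathbb ED\le C$, we may let $W\to\infty$ and then $\varepsilon\downarrow0$. This gives $\lambda_1(\Delta)\le\mathcal E+o_{\mathbb P}(1)$. If $\delta=0$, the same argument with $-\delta_M$ applies to $-\Delta$.

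**Step 3: lower bound.** Let $x>x_+$, let $\varepsilon<x/4$, and take the band length from Proposition A.3(b).

Choose $\theta_*$ with $\|F(\theta_*)\|=\bar\sigma$. By symmetry, we may assume that $\omega_*\equiv p\theta_*$ lies in $[0,\pi]$. Take an arc in $(0,\pi)$ of length $1/\log L$ that lies within $3/\log L$ of $\omega_*$ and has distance at least $1/\log L$ from $\{0,\pi\}$. By (A.4), $\|\Sigma(\omega)\|\to\bar\sigma$ uniformly on this arc.

The arc contains at least $c'L/\log L$ disjoint bands $J_i$, for some $c'>0$. The events $E_i=\{\lambda_1(\Delta_{J_i})\ge x-2\varepsilon\}$ are independent. For large $M$, each has probability at least $e^{-s(I(x)+2\varepsilon)}$. Discarding bands if necessary, we may assume that $\pi_M=\sum_i\mathbb P(E_i)$ satisfies
$$e^{-s[(I(x)-\kappa)^++3\varepsilon]}\le\pi_M\le2 .$$
Then $\mathbb P(\bigcup E_i)\ge1-e^{-\pi_M}\geq\pi_M/3$.

On $E_i$, test $\Delta$ with a unit top eigenvector $U$ of $\Delta_{J_i}$. The frequencies outside $\pm J_i$ are independent of those in $J_i$. Their contribution is centered, with conditional variance at most
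$$C\delta_M^2s^{-2}\sum_k\|U(\xi_k)\|^4\le C/s .$$
So the probability that, for some $i$, $E_i$ occurs and this contribution is below $-\varepsilon$ is $o(\pi_M)$.

The mirror band $-J_i$ is treated separately. For $\xi\in-J_i$ and $\xi'\in J_i$, Abel summation shows that $(e^L_\xi)^*e^L_{\xi'}$ and its derivatives of order at most two are $O(\log L/L)$. The eigenvalue equation and (B.1) then give $\|U(\xi)\|+\|\partial_\xi U(\xi)\|\le CD\log L/L$ on $-J_i$. Hence $|U^*\Delta_{-J_i}U|\le CD^3(\log L/L)^2$. This is $o(1)$ outside the negligible event $\{D>\sqrt L\}$. Altogether,
$$\mathbb P(\lambda_1(\Delta)\ge x-4\varepsilon)\ge\pi_M/4\ge e^{-ys},\qquad y:=(I(x)-\kappa)^++4\varepsilon .$$

If $y\le1$, then (B.2) with $q=ys$ and Markov's inequality imply $\mathbb E\lambda_1(\Delta)\ge x-4\varepsilon-C\sqrt y$. Here $C$ depends on neither $x$ nor $\varepsilon$. Let $\varepsilon\downarrow0$. If $\mathcal E>x_+$, let $x\uparrow\mathcal E$, noting that $I(x)\le\kappa$ for these $x$. If $\mathcal E=x_+$, let $x\downarrow x_+$ and use Lemma 4.1(a). In both cases, $\liminf\mathbb E\lambda_1(\Delta)\ge\mathcal E$.

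By (B.1), $\mathcal E$ is therefore finite. By (B.2), $\operatorname{Var}\lambda_1(\Delta)\to0$, which completes the proof. □

*Proof of Corollary 4.1.* For $a<\infty$, take $s=\log m$, so that $(\alpha,\kappa,\delta)=(a,1,0)$. Dropping the second term of $G_x$ gives
$$I(x)\le\frac1{2K^2b_x(\bar\sigma)^2}=\frac{(x-\bar\sigma w_x)^2}{2K^2\bar\sigma^2}.$$
If $a=0$, equality holds and $x_+=w_x=0$. Then $\mathcal E=\sqrt2K\bar\sigma$. If $a>0$, then $w_x\ge a\,\mathbb E\|X_0\|^2/x$. So $I(x)>1$ forces $x-a\bar\sigma\,\mathbb E\|X_0\|^2/x>\sqrt2K\bar\sigma$, and $\mathcal E>\sqrt2K\bar\sigma$.

For $a>0$, take $s=p$, so that $(\alpha,\kappa,\delta)=(1,1/a,0)$, and use Lemma 4.1(a). Here $x_*>0$, since a solution of the inequality in (4.1) satisfies $\mathbb E\|X_0\|^2/x<w<x/\bar\sigma$. The two remaining limits are infinite, by comparison of the two normalizations. □

*Proof of Corollary 4.2.* List the coordinates of the $X_t$ one after another. This turns the model into scalar white noise with stack length $md$ and degree of reuse $pd$. If $\kappa<\infty$, then $pd\to\infty$, so $\log(md)/(pd)\to\kappa$. We may therefore assume $d=1$.

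For $\kappa<\infty$, apply (4.4) with $s=p$ and $\delta=\sqrt\gamma$. Here $b_x(1)=w_x=:b$ solves $x=\delta+b+1/b$. Thus $x_+=2+\delta$ and $x-x_+=(1-b)^2/b$. Lemma 4.1(b) gives
$$I(x)\sim\frac{x-x_+}{(1+\delta)^2}.$$
Together with Lemma 4.1(a), this proves the statements on $\Lambda_\gamma$.

For $\kappa=\infty$, fix any $\delta>0$. Compress to stacks of length $m'\le m$ with $m'\log m'/(np)\to\delta^2$, and apply (4.4) with $s=\log m'$. Since $\psi_\delta\le\psi_0$ on $[0,\infty)$, we have $\mathcal E(0,1,\delta)\ge\sqrt2K$. So $\lambda_1(\hat{\mathscr C}_0)\ge1+\sqrt2K\delta-o_{\mathbb P}(1)$, and $\delta$ is arbitrary. □

## Appendix B: Side results

We use two published inequalities.

- **Koltchinskii & Lounici [9].** Let $y_1,\dots,y_k$ be independent centered Gaussian vectors with covariance $\Sigma$, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $t\ge1$, with probability at least $1-e^{-t}$,
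$$\Big\|\sum_i(y_iy_i^*-\Sigma)\Big\|\le C\|\Sigma\|\big(\sqrt{k(r+t)}+r+t\big).$$
The complex version follows by passing to real and imaginary parts.
- **Maurey–Pisier [12].** For a locally Lipschitz integrable function $f$ of a standard Gaussian vector and $q\ge2$, we have $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\,|\nabla f|\,\|_q$.

We also use the following consequence of Jensen's inequality. Adding an independent centered vector to a centered Gaussian vector $Y$ can only increase the $L^q$-norms of a centered quadratic function of $Y$. Indeed, the original function is the conditional expectation of the new one.

For a vector $U$ and a union $J$ of cells, put $|U|_J^2=\int_J(\|U(\xi)\|^2+\|\partial_\xi U(\xi)\|^2)\,d\xi$. By Parseval's identity, $|U|_J\le7\|U\|$.

**Lemma B.1.** *Let $s\ge2$, $p+\log L=O(s)$ and $N\ge L$. Suppose that the $g_k$ in (A.5) have arbitrary covariances bounded by $\mathbb I_p\otimes\Gamma$.*

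*(a) There is a random variable $D$ such that, for all unions $J$ of cells and all $U,V$,*
$$|V^*\Delta_JU|\le D\,|U|_J|V|_J,\qquad \|D\|_s\le C(1+|\delta_M|)\operatorname{tr}\Gamma. \tag{B.1}$$

*(b) Let $\delta_M$ and $\operatorname{tr}\Gamma$ be bounded, and let $\phi$ be 1-Lipschitz for $\|\cdot\|_{\mathcal S}$. Then*
$$\|\phi(\Delta_J)-\mathbb E\phi(\Delta_J)\|_q\le C\sqrt{q/s}\qquad\text{for }2\le q\le s. \tag{B.2}$$

*(c) Let $Y_1,Y_2,\dots$ be centered and jointly Gaussian, with joint covariance at most $\mathbb I\otimes\Gamma$. The centered sum $\mathrm{Err}_n(Y)$ of the outer products of $n\ge L$ consecutive stacks of length $Lp$ satisfies*
$$\mathbb E\|\mathrm{Err}_n(Y)\|\le C(\sqrt{nLs}+Ls)\operatorname{tr}\Gamma. \tag{B.3}$$

*Proof.* (a) For a cell $[j,j+1]$, let $B(\xi)$ be the sum of $\delta_Ms^{-1}(g_kg_k^*-\mathbb Eg_kg_k^*)$ over its grid points up to $\xi$. There are at most $2n_0$ terms, and they split into at most two independent families. By the Jensen argument, we may take all covariances equal to $\mathbb I_p\otimes\Gamma$. Then [9] gives $\big\|\|B(\xi)\|\big\|_s\le C(1+|\delta_M|)\operatorname{tr}\Gamma$.

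Summation by parts and Sobolev's inequality prove the first inequality in (B.1) on this cell, with
$$D_j=C\|B(j+1)\|+C\Big(\int_j^{j+1}\|B(\xi)\|^2d\xi\Big)^{1/2}.$$
Sum over the cells by Cauchy–Schwarz, and put $D=\max_jD_j$. The maximum costs a factor $L^{1/s}=O(1)$ in $L^s$.

(b) Let $Y$ be the matrix with columns $e^L_{\xi_k}\otimes g_k$ for $\xi_k\in J$. Then $\|Y\|^2\le s|\delta_M|^{-1}\|\Delta_J\|+Cn_0$. As a function of the underlying standard Gaussian vector,
$$|\nabla\phi(\Delta_J)|^2\le C\delta_M^2s^{-2}\|Y\|^2\le Cs^{-1}(1+|\delta_M|\|\Delta_J\|).$$
Now apply [12] and (a).

(c) By the Jensen argument, we may assume that the $Y_t$ are independent with covariance $\Gamma$. Complete the stacks to a full period of antiperiodic white noise, with even period $N\in\{n+L,n+L+1\}$. By (A.6) and (a), the centered sum over this period satisfies (B.3).

The added stacks involve at most $2L$ consecutive independent blocks. Their uncentered sum is dominated by the full sum for these blocks continued antiperiodically with period $2L$. By (A.6) and (a) again, its norm has mean at most $CLs\operatorname{tr}\Gamma$. □

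**Lemma B.2.** *Let Assumptions 4.1–4.2 hold. The covariance of $X$, and that of $X^\circ$ over one period, are at most $\mathbb I\otimes\Gamma$ with $\Gamma=\sum_h|C_h|$. Also $\Sigma(\omega)\le\mathbb I_p\otimes\Gamma$. Moreover:*

*(a) There is a coupling with $\mathbb E\|\mathrm{Err}_n(X)-\mathrm{Err}_n(X^\circ)\|=o(N\delta_M)$.*

*(b) For a band of fixed length, $\Delta_J$ can be coupled with its version having the covariance frozen at the center. For each $\varepsilon>0$, they then differ by more than $\varepsilon$ in norm only on a negligible event, uniformly over bands.*

*Proof.* Consider a self-adjoint block operator $A=\sum_hc^{(h)}\otimes C_h$. Suppose that the scalar matrix $c^{(h)}$ has absolute row and column sums at most $\epsilon_h=\epsilon_{-h}$. Since
$$2|f^*C_hf'|\le f^*|C_{-h}|f+f'^*|C_h|f',$$
we have $\pm A\le\mathbb I\otimes\sum_h\epsilon_h|C_h|$. The choice $\epsilon_h=1$ gives the first statements. These bounds are preserved under compression to subspaces.

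The covariances of $X$ and $X^\circ$ on the sample differ by an operator of this form with $\epsilon_h=\mathbf 1\{|h|\ge m\}$. The difference $\Sigma(\omega)-\Sigma(\omega')$ is of this form with $\epsilon_h=\min(2,|h||\omega-\omega'|)$, and within a band $|\omega-\omega'|=O(1/L)$. In both cases, the difference is bounded in both directions by $\mathbb I\otimes\Gamma_M$, where $\operatorname{tr}\Gamma_M\to0$.

The two Gaussian vectors being compared therefore have the same law after independent Gaussian noises with covariances at most $2\,\mathbb I\otimes\Gamma_M$ are added. It remains to bound the effect of such a noise $Y'$ on a vector $Y$. Let $\mathcal Q$ denote the centered quadratic map $\mathrm{Err}_n$ or $\Delta_J$. Then
$$\mathcal Q(Y+Y')-\mathcal Q(Y)=\mathcal Q(Y')+\tfrac12\big[\mathcal Q(tY+Y'/t)-\mathcal Q(tY-Y'/t)\big].$$
Take $t^4=\operatorname{tr}\Gamma_M$. All three arguments on the right have covariance at most $\mathbb I\otimes\Gamma'_M$, with $\operatorname{tr}\Gamma_M'\to0$. Now (B.3) proves (a). For (b), (B.1) shows that the $L^s$-norm of the difference is $o(1)$, and Markov's inequality completes the proof. □
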